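\documentclass[12pt,fleqn]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\title{Stability of a mean-field generalized contact process via a finite Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{Keywords: generalized contact process, mean field, linear stability, Doeblin's argument}

\begin{document}

\maketitle

\noindent{\bf Abstract.}
We give a short proof of the result of Chariker and Lebowitz that the mean-field generalized contact process on a torus, with an even interaction density and coupling $\lambda>1$, has exactly one stationary state with nonzero firing, and that this state is linearly stable. Each Fourier mode of the linearized system obeys the master equation of a Markov chain on a cycle. This replaces the eigenvalue calculation and gives one decay rate for all modes, from which we obtain linear and local nonlinear stability in the supremum norm. We also recover the spatially uniform solution, convergence from any positive initial firing mass when there are two levels, and extinction near the inert state when there are more.

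\section{Introduction}

We study the macroscopic equations of the generalized contact process introduced by Chariker and Lebowitz \cite{CL}. In this model each neuron has a voltage in $\{0,1,\ldots,k\}$. Below the threshold $k$ it moves up one level at a rate proportional to the local density of neurons at threshold. From $k$ it returns to $0$ at rate one. The equations were derived from the lattice dynamics by Chariker, De Masi, Lebowitz and Presutti \cite{CDLP}.

The main result of \cite{CL} is that for coupling $\lambda>1$ there is a unique stationary state with nonzero firing, called the sustaining state, and that it is linearly stable for every $k$. The proof of stability given there, the only one we know of for general $k$, eliminates the top level and passes to Fourier modes. It then expands a $k\times k$ determinant, sums the resulting polynomial, and locates the roots by a case analysis. This treats each mode separately, and the passage to uniform convergence is stated without proof. (Our comparisons refer to the arXiv version of \cite{CL}.)

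Here we keep the top level. The matrix governing a Fourier mode is then the generator of a Markov chain on $\{0,\ldots,k\}$, in which the wave number affects only the rate of leaving $k$. From any starting point the chain is at $k$ at time one with a probability bounded below, and stability follows.

This last step is Doeblin's classical argument; see \cite[Section 2]{CM}. Dumont and Gabriel \cite{DG} and Ca\~nizo and Yolda\c{s} \cite{CY} applied it to other neuron models, first to uncoupled neurons and then by perturbation to weak coupling. In the present model it applies to the modes of the coupled system, so the coupling need not be weak. For $k=1$ the equations form an SIS epidemic model. Global convergence for such models goes back to Lajmanovich and Yorke \cite{LY}, and was proved for a large class of integral kernels by Delmas, Dronnier and Zitt \cite{DDZ}. The comparison method of section~\ref{sec:one} is standard in that subject.

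From \cite{CL} we take the use of Fourier series, the time change in section~\ref{sec:unif}, and the quadratic form in section~\ref{sec:stat}. No result of the papers above is assumed.

\section{Macroscopic Equations}\label{sec:eq}

Let $\Lambda=\mathbb{R}^d/L\mathbb{Z}^d$, $k\geq1$ and $\lambda>0$. Throughout, $J\in L^1(\Lambda)$ is even and nonnegative, with $\int_\Lambda J=1$. A \emph{state} is a Borel function $v=(v_0,\ldots,v_k)$ on $\Lambda$ with $v_j\geq0$ and $\sum_jv_j=1$. With $R=J*v_k$, the evolution is
\begin{equation}\label{eq:model}
\begin{aligned}
\partial_tv_0&=v_k-\lambda kRv_0,\\
\partial_tv_j&=\lambda kR\,(v_{j-1}-v_j),\qquad 0<j<k,\\
\partial_tv_k&=\lambda kRv_{k-1}-v_k.
\end{aligned}
\end{equation}
We write $|p|=\sum_j|p_j|$ for vectors and $\|f\|=\sup_x|f(x)|$ for vector or scalar functions. The norm $\|\cdot\|_2$ is that of $L^2(\Lambda,L^{-d}dx)$.

Every initial state gives a unique global solution. Indeed, if $R$ is replaced by $\max(R,0)$, the right side of \eqref{eq:model} is still locally Lipschitz for $\|\cdot\|$, and at each $x$ it is a master equation with nonnegative rates. The local solution therefore remains a state. Hence it has $R\geq0$ and cannot blow up.

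Define
\begin{align*}
\bar v_j=\frac1{\lambda k}\quad(j<k),\qquad \bar v_k=1-\frac1\lambda,\qquad f=v-\bar v,\qquad Dh=h-J*h,
\end{align*}
so that $\sum_jf_j=0$. Equations \eqref{eq:model} describe a flow around the cycle $0\to1\to\cdots\to k\to0$. The current out of $j<k$ is $\lambda kRv_j$, and the current out of $k$ is $v_k$. Only differences of currents appear, so we may subtract $R$ from all of them. This gives the exact equations
\begin{align}
\partial_tf_j=g_{j-1}-g_j,\qquad g_j=\lambda kRf_j\quad(j<k),\qquad g_k=v_k-R=Df_k, \label{eq:cycle}
\end{align}
with indices taken modulo $k+1$.

\medskip\noindent{\bf The theorem.}
The results of \cite{CL} are not collected there in a formal statement. We prove them in the following form, in which (a) and (c) are the main assertions.
{\itshape
\begin{enumerate}
\item[(a)] If $\lambda>1$, then $\bar v$ is the only stationary state with $v_k\not\equiv0$. If $\lambda\leq1$ there is none.
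\item[(b)] A spatially uniform solution with $v_k(0)>0$ is given by \eqref{eq:F}--\eqref{eq:sol} below. If the function $\phi$ defined there has a positive zero, then $v_k(t)\to0$. Otherwise $v(t)\to\bar v$.
\item[(c)] Let $\lambda>1$, $\alpha=k(\lambda-1)$ and $\kappa=e^{-\alpha-2}\alpha^k/k!$. There is a constant $K\geq1$ such that every solution of the equations linearized at $\bar v$, with bounded initial data satisfying $\sum_jf_j=0$, obeys
\begin{align}
\|f(t)\|\leq Ke^{-\kappa t/2}\|f(0)\|. \label{eq:linstab}
\end{align}
Solutions of \eqref{eq:model} with $\|v(0)-\bar v\|$ small enough converge to $\bar v$ uniformly and exponentially.
\item[(d)] Let $k\geq2$. The inert state $(1,0,\ldots,0)$ is linearly stable: a linearized perturbation stays bounded by a constant times its initial norm, and its last component decays as $e^{-t}$. Solutions of \eqref{eq:model} with $\|1-v_0(0)\|$ small enough have $\|v_k(t)\|\to0$.
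\item[(e)] If $k=1$, $\lambda>1$ and $\int_\Lambda v_1(x,0)\,dx>0$, then $v(t)\to\bar v$ uniformly and exponentially.
\end{enumerate}
}
For continuous data, the last condition in (e) says that $v_1(\cdot,0)\not\equiv0$.

\section{Stationary States}\label{sec:stat}

By \eqref{eq:cycle}, $f=0$ is stationary. Conversely, in a stationary state all the $g_j$ are equal, so $kg_k=\sum_{j<k}g_j=-\lambda kRf_k$. That is,
\begin{align}
Df_k+\lambda Rf_k=0. \label{eq:stat}
\end{align}
Multiply by $f_k$ and integrate. Since $\|J*h\|_2\leq\|h\|_2$, we have $\int f_kDf_k\geq0$, and so $Rf_k=0$ almost everywhere. Then \eqref{eq:stat} gives $v_k=R$, and hence $R(R-\bar v_k)=0$, almost everywhere. The function $R$ is continuous, being the convolution of an integrable function with a bounded one. As $\Lambda$ is connected, $R\equiv0$ or $R\equiv\bar v_k$.

If $R\equiv0$, then \eqref{eq:stat} reads $v_k\equiv0$. Otherwise $R\equiv\bar v_k>0$, which requires $\lambda>1$, and \eqref{eq:stat} reads $(1+\lambda R)f_k\equiv0$. In this case all the $g_j$ vanish and $f\equiv0$. This proves (a).

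\section{Solution in the spatially uniform case}\label{sec:unif}

For uniform states $g_k=0$, so the cycle is cut. In the time variable $r$ with $dr/dt=\lambda kv_k$, the deviations $f_0,\ldots,f_{k-1}$ are transported by a Poisson process of rate one. Accordingly, set
\begin{align}
F_j(r)=e^{-r}\sum_{i=0}^j\frac{r^{j-i}}{(j-i)!}f_i(0)\quad(j<k),\qquad
\phi(r)=\lambda k\Big[\bar v_k-\sum_{j<k}F_j(r)\Big]. \label{eq:F}
\end{align}
Since $F_j'=F_{j-1}-F_j$, with $F_{-1}=0$, the solution of \eqref{eq:cycle} is
\begin{align}
v_j=\bar v_j+F_j(r)\quad(j<k),\qquad v_k=\frac{\phi(r)}{\lambda k},\qquad \frac{dr}{dt}=\phi(r),\quad r(0)=0. \label{eq:sol}
\end{align}
The function $\phi$ is smooth and bounded on $[0,\infty)$, and $\phi(0)=\lambda kv_k(0)>0$. If $\phi$ has a positive zero, then $r(t)$ increases to the first one, and $v_k(t)\to0$. If not, then $r(t)\to\infty$, every $F_j(r(t))$ tends to zero, and $v(t)\to\bar v$. This proves (b).

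\section{Linear Stability of the Sustaining State}\label{sec:lin}

Let $\lambda>1$. To linearize \eqref{eq:cycle} we replace $\lambda kR$ by its stationary value $\alpha$:
\begin{align}
\partial_tf_j=g_{j-1}-g_j,\qquad g_j=\alpha f_j\quad(j<k),\qquad g_k=Df_k. \label{eq:lin}
\end{align}
Because $J$ is an even probability density, $D$ multiplies the Fourier coefficient at $\xi\in(L^{-1}\mathbb{Z})^d$ by
\begin{align}
b(\xi)=\int_\Lambda J(x)\big[1-\cos(2\pi\xi\cdot x)\big]dx\in[0,2]. \label{eq:b}
\end{align}
Thus $\partial_t\hat f=Q_{b(\xi)}\hat f$, where $\dot p=Q_bp$ is the master equation of the Markov chain that jumps from $j<k$ to $j+1$ at rate $\alpha$, and from $k$ to $0$ at rate $b$.

Run this chain with two independent Poisson clocks, one of rate $\alpha$ for the upward jumps and one of rate $b\in[0,2]$ for the reset. With probability at least $\kappa$, the first rings $k$ times during $[0,1]$ and the second does not ring. The chain then ends at $k$, wherever it started. So every entry in row $k$ of $e^{Q_b}$ is at least $\kappa$. Subtracting $\kappa$ from these entries leaves a nonnegative matrix with column sums $1-\kappa$, and does not change the action on vectors of sum zero. Therefore, for $p\in\mathbb{C}^{k+1}$ with $\sum_jp_j=0$,
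\begin{align}
|e^{tQ_b}p|\leq(1-\kappa)^{\lfloor t\rfloor}|p|\leq2e^{-\kappa t}|p|,\qquad 0\leq b\leq2. \label{eq:doeblin}
\end{align}
Here we used that $e^{sQ_b}$ preserves sums and does not increase $|\cdot|$, and that $e^\kappa<2$.

All Fourier modes of $f$ thus decay at the common rate $\kappa$, and by Parseval's identity
\begin{align}
\sum_j\|f_j(t)\|_2^2\leq4(k+1)e^{-2\kappa t}\sum_j\|f_j(0)\|_2^2\leq4(k+1)e^{-2\kappa t}\|f(0)\|^2. \label{eq:L2}
\end{align}

\medskip\noindent{\bf Uniform convergence.}
If $f(0)$ has an absolutely convergent Fourier series, uniform convergence follows by summing \eqref{eq:doeblin} over $\xi$. For general bounded data we use that, for every $\varepsilon>0$,
\begin{align}
\|J*h\|\leq\varepsilon\|h\|+C_\varepsilon\|h\|_2. \label{eq:split}
\end{align}
To see this, write $J=(J-N)^++\min(J,N)$ with $\int(J-N)^+\leq\varepsilon$, and take $C_\varepsilon=NL^d$.

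In terms of the coordinate vectors $\mathbf e_j$, equation \eqref{eq:lin} is $\partial_tf=Q_1f+(J*f_k)(\mathbf e_k-\mathbf e_0)$. Put $y(t)=e^{\kappa t}\|f(t)\|$. Duhamel's formula and \eqref{eq:doeblin} with $b=1$, followed by \eqref{eq:split} with $\varepsilon=\kappa/16$ and \eqref{eq:L2}, give
\begin{align*}
y(t)\leq2y(0)+4\int_0^te^{\kappa s}\|J*f_k(s)\|\,ds\leq C(1+t)y(0)+\frac\kappa4\int_0^ty(s)\,ds,
\end{align*}
with $C$ independent of $f$ and $t$. By Gronwall's inequality $y(t)\leq C(1+t)e^{\kappa t/4}y(0)$, which implies \eqref{eq:linstab}.

The nonlinear statement follows in the usual way. The currents in \eqref{eq:cycle} and \eqref{eq:lin} differ by $\lambda k(J*f_k)f_j$ for $j<k$. The right sides therefore differ by a vector of sum zero and norm at most $2\lambda k\|f\|^2$. As long as $2\lambda kK\|f\|\leq\kappa/4$, Duhamel's formula and \eqref{eq:linstab} give
\begin{align*}
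e^{\kappa t/2}\|f(t)\|\leq K\|f(0)\|+\frac\kappa4\int_0^te^{\kappa s/2}\|f(s)\|\,ds,
\end{align*}
and so $\|f(t)\|\leq Ke^{-\kappa t/4}\|f(0)\|$. If $\|f(0)\|<\kappa/(8\lambda kK^2)$, this holds for all $t$ by continuity. This proves (c).

\medskip\noindent{\bf The inert state.}
Let $k\geq2$, let $\lambda>0$ be arbitrary, and put $\mu=\lambda k$. For $v=(1,0,\ldots,0)+w$, the only currents in \eqref{eq:model} of first order in $w$ are $\mu J*w_k$, from $0$ to $1$, and $w_k$, from $k$ to $0$. The linearized equations thus give $\partial_tw_k=-w_k$ and $\|\partial_tw\|\leq2(1+\mu)e^{-t}\|w(0)\|$. This is the asserted linear stability.

For the full equations, suppose that $\eta=\|1-v_0(0)\|$ satisfies $(1+2\mu)\eta<1/(2\mu)$. Since $k\geq2$, both $v_{k-1}$ and $v_k$ are at most $1-v_0$. As long as $\|1-v_0\|\leq1/(2\mu)$, we therefore have
\begin{align*}
\partial_tv_k\leq-v_k+\tfrac12\|v_k\|,\qquad \partial_t(1-v_0)\leq\mu\|v_k\|.
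\end{align*}
The first inequality gives $\|v_k(t)\|\leq\eta e^{-t/2}$. The second then gives $\|1-v_0(t)\|\leq(1+2\mu)\eta<1/(2\mu)$. By continuity these bounds hold for all $t$, which proves (d).

\section{Global convergence for $k=1$}\label{sec:one}

Let $k=1$ and $\lambda>1$. Since $f_0=-f_1$, equation \eqref{eq:cycle} becomes
\begin{align*}
\mathcal Lf_1=0,\qquad \mathcal L=\partial_t+D+\lambda R.
\end{align*}
We regard $R\geq0$ as a given coefficient. The operator $\mathcal L$ obeys a maximum principle: if $\mathcal Lw\geq0$ for $t\geq T$ and $w(T)\geq0$, then $w\geq0$ for $t\geq T$. Indeed, with $w^-=\max(-w,0)$ we have $\partial_tw+(1+\lambda R)w\geq J*w\geq-\|w^-\|$. Hence $\|w^-(t)\|\leq\int_T^t\|w^-(s)\|\,ds$, and $w^-=0$ by Gronwall's inequality.

We first bound $R$ from below. Let $h=\min(v_1(0),\bar v_1)$, let $m>0$ be its mean over $\Lambda$, and put $u(t)=e^{-tD}h$. This is an average of translates of $h$, so $0\leq u\leq\bar v_1$. Therefore
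\begin{align*}
\mathcal L(v_1-u)=\lambda R(\bar v_1-u)\geq0,
\end{align*}
and $v_1\geq u$. By \eqref{eq:b}, $b(\xi)>0$ for $\xi\neq0$, so $\|u(t)-m\|_2\to0$ by Parseval's identity. It follows from \eqref{eq:split} that $J*u\to m$ uniformly. Thus there is a time $T$ after which $R\geq m/2$ everywhere.

The maximum principle now applies to $w=e^{-\lambda m(t-T)/2}\pm f_1$, because $|f_1|\leq1$. It gives
\begin{align*}
\|v_1(t)-\bar v_1\|\leq e^{-\lambda m(t-T)/2},\qquad t\geq T,
\end{align*}
which proves (e).

\section{Conclusions}

Subtracting a common current puts the macroscopic equations in the form \eqref{eq:cycle}. In this form the uniqueness of the sustaining state takes one integration, whereas \cite{CL} deduces it from the long-time behavior of the case $k=1$. The uniform solution is a Poisson convolution. The decay of the Fourier modes is the estimate \eqref{eq:doeblin}, which needs no characteristic polynomial.

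Most of the remaining work supplies steps that \cite{CL} asserts without details. These are the passage from single modes to uniform convergence, the passage from linear to nonlinear stability, and convergence for $k=1$. For the last of these, our argument is about as long as the computation in \cite{CL} showing that $\|f_1\|_2$ decreases, and it yields uniform exponential convergence.

We have not tried to optimize the rate $\kappa$. We also do not treat the traveling fronts on the line discussed in \cite{CL}, or the conjectures made there about spreading for $k>1$.

\begin{thebibliography}{9}

\bibitem{CM} J.~A. Ca\~nizo and S. Mischler. Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. arXiv:2110.09650.

\bibitem{CY} J.~A. Ca\~nizo and H. Yolda\c{s}. Asymptotic behaviour of neuron population models structured by elapsed-time. arXiv:1803.07062.

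\bibitem{CDLP} L. Chariker, A. De Masi, J.~L. Lebowitz and E. Presutti. Scaling limit of a generalized contact process. arXiv:2205.06423.

\bibitem{CL} L. Chariker and J.~L. Lebowitz. Time evolution of a mean-field generalized contact process. J. Stat. Mech. (2022) 023502. arXiv:2108.00264.

\bibitem{DDZ} J.-F. Delmas, D. Dronnier and P.-A. Zitt. An infinite-dimensional SIS model. arXiv:2006.08241.

\bibitem{DG} G. Dumont and P. Gabriel. The mean-field equation of a leaky integrate-and-fire neural network: measure solutions and steady states. Nonlinearity, 2020. arXiv:1710.05596.

\bibitem{LY} A. Lajmanovich and J.~A. Yorke. A deterministic model for gonorrhea in a nonhomogeneous population. Math. Biosci. 28:221--236, 1976.

\end{thebibliography}

\end{document}
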